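\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The age region of a multi-stream preemptive queue, within an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source shares one bufferless preemptive server among $M$ streams of uncoded updates. It generates packets at Poisson opportunities or at will, chooses the stream of each packet, and decides when to preempt. Service times are independent with a general common law. The source may receive arbitrary noisy feedback on its latest packet, or none. We show that the average ages of every causal policy satisfy $\sum_i 1/\Delta_i\le C$, where $C$ is given by an optimization over a single packet. Conversely, whenever $0<C<\infty$, every point of this region can be reached to within $13/C$ per stream. The constant $13$ does not depend on the number of streams, their priorities, the service law or the feedback. We give $C$ in closed form for the M/G/1/1 queue that always preempts. For an at-will source without feedback, we also show that the best periodic round robin schedule attains the minimum total age up to a factor $1-1/(4(M+1)^2)$.
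\end{abstract}

\section{Introduction}

The freshness of status updates is commonly measured by the age of information \cite{kyg}. If the newest update of stream $i$ held by the monitor at time $t$ was generated at time $u_i(t)$, the instantaneous age of that stream is $\Delta_i(t)=t-u_i(t)$. Our metric is the average age
\begin{equation}\label{eq:age}
\Delta_i=\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\Delta_i(t)\dd t .
\end{equation}

Najm and Telatar \cite{nt} studied a source that generates packets at the points of a Poisson process of rate $\lambda$ and assigns each one to stream $i$ with probability $p_i$. Each packet preempts its predecessor. For a general service time $S$ they found $\Delta_i=1/(\lambda p_iP_\lambda)$, where $P_\lambda=\E(e^{-\lambda S})$. The ages therefore lie on the surface
\begin{equation}\label{eq:nt}
\sum_{i=1}^M\frac1{\Delta_i}=\lambda P_\lambda .
\end{equation}
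They deduced that favoring one stream increases the total age, and that equal probabilities minimize it. These conclusions concern one family of policies. They do not say which ages the queue itself permits, or how a source should choose its streams and time its preemptions.

In this paper we answer these questions up to an additive constant. Fix a rule that tells the source when to replace its current packet. Let $m$ be the mean time to the replacement and $P$ the probability that the packet is delivered. Let $V$ be the mean square error of the source's best estimate of the delivery indicator. We define the \emph{age capacity} as
\begin{equation}\label{eq:Cintro}
C=\sup_{\text{rules}}\ \frac{P}{m}\cdot\frac{2}{1+V/P}.
\end{equation}
Suppose that the streams share a service law and a feedback mechanism, and that $0<C<\infty$. We prove that every causal policy satisfies $\sum_i1/\Delta_i\le C$. We also prove that for any targets with $\sum_i1/a_i\le C$, some policy has $\Delta_i\le a_i+13/C$ for all $i$. No moment condition on $S$ is needed, and a version of the result holds for stream-dependent laws. The model has three main restrictions: the source selects the stream of each packet, packets are uncoded, and feedback on a packet is heard only until the next one is generated.

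The result separates the two decisions of the source. When to preempt is settled by \eqref{eq:Cintro}, without reference to the ages, the priorities or $M$. Which stream to send is settled by a counter that charges each packet its posterior probability of delivery. This matters even without feedback, since a source knows how long it left each packet in service. In the queue of \cite{nt}, using this knowledge gains a constant factor over round robin for large $M$.

Much of the work on preemption evaluates given policies \cite{yk,su,moltafet}. Optimal preemption has been characterized for a single stream, for the peak age in \cite{champati} and for the average age in \cite{liu}. For several streams with perfect acknowledgements, \cite{kadota} gives a throughput-based lower bound and policies within a constant factor of it. Constant-factor guarantees with random arrivals and general service appear in \cite{saurav,sv}. An additive gap is obtained in \cite{suk} for the unweighted total age under non-preemptive, new-better-than-used service.

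The closest results concern slotted erasure channels. Without feedback, the lower bound with the factor $(2-P)/(2P)$ is due to Feng and Yang \cite{fy} for one stream, and Zhu et al.\ \cite{zhu} treat several streams. The case $V=P(1-P)$ of our converse recovers this factor. Cyclic schedules are optimized for two streams in \cite{lua}. Policies for imperfect feedback are given in \cite{zk,zhu}, and the approximation ratio guaranteed in \cite{zk} is at least $3$. These two papers allow exogenous arrivals and late feedback, which we do not treat. We know of no earlier converse that is tight for partial feedback, nor of a constant-gap description of the region with preemption and general service.

Our scheduler adapts the virtual time of fair queueing \cite{dks}. Our truncation argument uses the residual-life idea from the theory of restarts \cite{lsz,pr}.

Section~\ref{sec:model} describes the model and the class of policies. Section~\ref{sec:main} proves the bounds on the region, evaluates the age capacity in the main cases, and studies the total age.

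\section{System Model}\label{sec:model}

The source can generate a packet only at an \emph{opportunity}. For a \emph{Poisson source} the opportunities form a Poisson process of rate $\lambda$. For an \emph{at-will source} every instant is an opportunity. We write $\rho$ for the mean wait until the next opportunity, so $\rho=1/\lambda$ or $\rho=0$.

Packets are generated at times $0=t_0<t_1<\cdots$, and $X_k=t_{k+1}-t_k$. Packet $k$ carries a fresh update of one stream $i_k$, chosen by the source. It enters service at once, and any packet still in service is discarded. Its service time $S_k$ has distribution function $F_{i_k}$ on $(0,\infty]$, where an infinite value represents a loss. The packet is delivered at $t_k+S_k$ if $S_k\le X_k$, and $I_k$ is the indicator of this event. All ages start at zero.

Packet $k$ also produces a feedback signal $B_k(u)$, $u\ge0$, which the source observes at time $t_k+u$ for $u\le X_k$. The pair $(S_k,B_k)$ is independent of the past and of the opportunities. Its law is arbitrary, but depends only on the stream. Examples are no signal, an acknowledgement at the end of service, and an acknowledgement that may be lost or spurious.

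Consider one packet, and measure time from its generation. Let $\mathcal H_u$ be generated by its signal and the opportunities up to time $u$. A \emph{rule} is a stopping time $X>0$ of $(\mathcal H_u)$ that falls on an opportunity when it is finite. For $u>0$, the \emph{cut} of $X$ at $u$ is the minimum of $X$ and the first opportunity in $[u,\infty)$. Stream $i$ has a family $\mathcal A_i$ of allowed rules, which we assume closed under cuts. The family of all rules has this property. So does the single rule ``use the next Poisson opportunity'', which gives the queue of \cite{nt}.

A \emph{policy} selects at each $t_k$ a stream $i_k$ and a rule in $\mathcal A_{i_k}$, using its past observations and private randomness. It must generate finitely many packets in bounded time. When all rules are allowed, every causal source is a policy.

For a rule of finite mean, let $I$ be the indicator of $\{S\le X\}$ and let $q=\E(I\mid\mathcal H_X)$ be the posterior probability of delivery. We define
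\begin{gather*}
m=\E(X),\qquad P=\E(q),\qquad \theta=P/m,\\
V=\E\big((I-q)^2\big)=\E\big(q(1-q)\big),\qquad \ell=1+V/P,\\
c=\frac{2\theta}{\ell}=\frac{2P^2}{m(P+V)},
\end{gather*}
with $c=0$ if $P=0$. Note that $\E(q(2-q))=P+V$. Since $1\le\ell\le2$, we have $\theta\le c\le2\theta$. The \emph{age capacity} $C_i$ is the supremum of $c$ over the rules of finite mean in $\mathcal A_i$.

We call the streams \emph{identical} if they have the same law of $(S,B)$ and the same family of rules. We then write $F$ and $C$ for $F_i$ and $C_i$.

\section{Age region of a multi-stream preemptive queue}\label{sec:main}

The main theorem rests on three lemmas. The first is the converse. The second controls the duration of a good rule, and the third analyzes the scheduler.

\begin{lemma}\label{lem:converse}
If $0<C_i<\infty$ for all $i$, then every policy satisfies $\sum_{i}1/(C_i\Delta_i)\le1$.
\end{lemma}

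\begin{proof}
Fix a horizon $\tau$. For each $t_k<\tau$, replace the rule chosen at $t_k$ by its cut at $\tau-t_k$. The ages on $[0,\tau)$ do not change, and every rule used now has finite mean. Let
\[
\tau_i=\E\sum_{k:\ t_k<\tau,\ i_k=i}X_k .
\]
The last interval ends at the first opportunity in $[\tau,\infty)$, so $\sum_i\tau_i=\tau+\rho$.

Let $\tilde\Delta_i(t)\le\Delta_i(t)$ be the age that would result if each delivered packet arrived at its generation time. This process grows at unit rate and is multiplied by $1-I_k$ at each $t_k$ with $i_k=i$. Define $r_i(t)$ in the same way, with the posterior $q_k$ in place of $I_k$.

Let $\mathcal F_k$ contain the private randomness and the observations made up to $t_k$. Given $\mathcal F_k$, everything that happens to packet $k$ is independent of $I_0,\dots,I_{k-1}$. Also, $\E(I_k\mid\mathcal F_{k+1})=q_k$. By induction on $k$,
\[
\E\big(\tilde\Delta_i(t)\mid\mathcal F_{k+1}\big)=r_i(t)\quad\text{on }\{t_k\le t<t_{k+1}\}.
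\]
Hence $\E(\Delta_i(t))\ge\E(\tilde\Delta_i(t))=\E(r_i(t))$.

Fix $L>0$ and let $\psi(r)=Lr-r^2/2$, so that $\psi\le L^2/2$. Between jumps, $\psi(r_i(t))$ has derivative $L-r_i(t)$. Write $r_k=r_{i_k}(t_k^-)$. Adding up the jumps gives, for $0<s\le\tau$,
\begin{multline}\label{eq:key}
\int_0^s\big(L-r_i(t)\big)\dd t\le\frac{L^2}{2}\\
+\sum_{k:\ t_k<s,\ i_k=i}\Big(Lq_kr_k-\tfrac12q_k(2-q_k)r_k^2\Big).
\end{multline}
Both $r_k$ and the rule for packet $k$ are $\mathcal F_k$-measurable. If that rule has parameters $m,P,V,c$, the conditional mean of the $k$th term given $\mathcal F_k$ is
\begin{align*}
LPr_k-\tfrac12(P+V)r_k^2&\le\frac{L^2cm}{4}\\
&\le\frac{L^2C_i}{4}\,\E(X_k\mid\mathcal F_k).
\end{align*}
The first inequality comes from maximizing over $r_k$.

Take $s=\min(\tau,t_n)$, so that the sum has at most $n$ bounded terms. Taking expectations and letting $n\to\infty$ yields
\[
L\tau-\E\int_0^\tau\Delta_i(t)\dd t\le\frac{L^2}{4}(2+C_i\tau_i).
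\]
The choice $L=2\tau/(2+C_i\tau_i)$ shows that the expected integral is at least $\tau^2/(2+C_i\tau_i)$. Therefore
\[
\sum_i\frac{\tau}{C_i\,\E\int_0^\tau\Delta_i(t)\dd t}\le\frac{\tau+\rho+\sum_i2/C_i}{\tau}.
\]
The lower limit of the $i$th term is $1/(C_i\Delta_i)$, and the right side tends to $1$.
\end{proof}

A rule with $c$ close to $C_i$ may have a heavy-tailed duration, which would delay the other streams. The next lemma removes the tail at no cost. Primes denote the parameters of a second rule.

\begin{lemma}\label{lem:cut}
Let $X$ be a rule with finite mean and $c>0$, and let $K>2/c+\rho$. There is a rule $X'$, equal to $X$ or to one of its cuts, such that $c'\ge c$ and $\E(X'^2)\le2Km'$.
\end{lemma}

\begin{proof}
With $\ell$ and $c$ taken from the rule $X$, put $\mu=\ell^2c/4$ and
\[
\phi(z)=\ell z-\tfrac12z(2-z)=(\ell-1)z+\tfrac12z^2 .
\]
On $[0,1]$ we have $0\le\phi\le\ell-\frac12\le\ell^2/2=2\mu/c$. Any rule $X'$ of finite mean satisfies
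\[
\E(\phi(q'))=\ell P'-\tfrac12(P'+V')\le\frac{\ell^2c'm'}{4},
\]
with equality for $X'=X$. Thus $\E(\phi(q))=\mu m$, and the condition $\E(\phi(q'))\ge\mu m'$ implies $c'\ge c$.

Let $G(u)=\Prob(X>u)$ and $H(u)=\E((X-u)^+)$. A cut at $u$ changes the duration and the posterior only on $\{X>u\}$. It lowers $\E(\phi(q))$ by at most $(2\mu/c)G(u)$, and it lowers $m$ by exactly $H(u)-\rho G(u)$. So the cut has $c'\ge c$ whenever $H(u)\ge KG(u)$.

Let $u^*$ be the infimum of the values $u\ge0$ that satisfy this inequality. The functions $G$ and $H$ are right-continuous, and
\[
H(0)=m\le1/\theta\le2/c<KG(0).
\]
Hence $u^*>0$, and the inequality holds at $u^*$ if $u^*$ is finite. Let $X'$ be the cut at $u^*$, or $X$ itself if $u^*=\infty$. Then $c'\ge c$.

For $s<u^*$ we have
\[
\E\big((X'-s)^+\big)\le H(s)\le KG(s)=K\,\Prob(X'>s).
\]
For $s\ge u^*$, on $\{X'>s\}$ the rule stops at the next opportunity. Hence $\E((X'-s)^+)=\rho\,\Prob(X'>s)\le K\,\Prob(X'>s)$. Integrating over $s\geq0$ gives $\frac12\E(X'^2)\le Km'$.
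\end{proof}

We now define the \emph{credit policy}. For each stream $j$, fix a rule with $P_j>0$ and $\E(X^2)<\infty$, and a share $p_j>0$, with $\sum_jp_j=1$. Draw independent variables $O_j$, where $O_j$ has density $\Prob(q>z)/P_j$ on $[0,1]$ and $q$ is the posterior of the rule of stream $j$. Stream $j$ keeps a counter that starts at $O_j/(p_j\theta_j)$.

At each generation time the source serves the stream $j$ with the smallest counter, using the rule of that stream. When the rule stops, the source adds $q/(p_j\theta_j)$ to the counter. Ties between streams have probability zero. For the rule of stream $j$ we write
\[
T_j=\E(S\mid I=1),\qquad\sigma_j^2=\frac{\E\big((\theta_jX-q)^2\big)}{P_j}.
\]

\begin{lemma}\label{lem:credit}
Under the credit policy, for every $i$,
\begin{equation}\label{eq:credit}
\Delta_i\le\frac1{p_ic_i}+T_i+\sum_{j=1}^M\frac{p_j(1+\sigma_j)^2}{2\theta_j}.
\end{equation}
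\end{lemma}

\begin{proof}
The outcomes $(X,S,I,q)$ of the packets of one stream are i.i.d., and different streams are independent. We may therefore draw them all in advance. The \emph{position} of a packet is the value of its stream's counter when it is generated. The policy sends the packets in order of position.

We use Wald's identities. For i.i.d.\ $\xi_n$ and a stopping time $N$ of finite mean, the sum of the first $N$ terms has mean $\E(N)\E(\xi)$. If the terms are centered with finite variance, its second moment is $\E(N)\E(\xi^2)$.

\emph{Step 1: the time used by one stream.} Let $R_j$ be the total duration of the packets of stream $j$ whose positions lie in a fixed interval $[v,v+y)$. We claim that
\begin{equation}\label{eq:R}
\E(R_j)=p_jy,\qquad\Var(R_j)\le\frac{p_j(1+\sigma_j)^2}{\theta_j}\,y .
\end{equation}
Drop the index $j$ and multiply all positions by $p\theta$. They become the renewal sequence $O,\ O+q_0,\ O+q_0+q_1,\dots$, and the interval has length $h=p\theta y$. The variable $O$ has the equilibrium distribution. So the distance from any fixed point to the next position has the law of $O$, and the packets from there on are again i.i.d.\ \cite{asmussen}. We may thus take $v=0$.

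Let $N$ be the number of positions in $[0,h)$. Then $\sum_{n<N}q_n=h+D$, where $D=O'-O$ and $O'$ is the distance from $h$ to the next position. Hence $\E(D)=0$, and Wald's identity gives $\E(N)=h/P$. Since $-h\le D\le1$, taking the mean of $(D+h)(1-D)\ge0$ gives $\E(D^2)\le h$.

Now put $\xi=\theta X-q$, which is centered. We have
\[
\theta R-h=D+\sum_{n<N}\xi_n .
\]
The last sum has mean zero and second moment $\sigma^2h$. By the triangle inequality in $L^2$, $\Var(\theta R)\le(1+\sigma)^2h$. This proves \eqref{eq:R}.

\emph{Step 2: the time between delivered packets.} Symbols without an index now refer to stream $i$. Let $g_1<g_2<\cdots$ be the generation times of its delivered packets, and put $g_0=0$ and $Y_l=g_{l+1}-g_l$.

For $l\ge1$, call the $l$th delivered packet and the undelivered packets that follow it a \emph{cycle}. A sum over a cycle has the same law as a sum over i.i.d.\ packets up to and including the first delivered one. Its mean number of terms is $1/P$. The counter advances during the cycle by $y=\sum_{\rm cycle}q/(p\theta)$, so $\E(y)=1/(p\theta)$.

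The time $Y_l$ is the duration of the packets of the cycle plus $\sum_{j\ne i}R_j$, taken over an interval of positions of length $y$. Condition on all the variables of stream $i$. By \eqref{eq:R}, the conditional variance of $Y_l$ is at most $y\sum_{j\ne i}p_j(1+\sigma_j)^2/\theta_j$. Its conditional mean is
\begin{align*}
\bar Y&=\sum_{\rm cycle}X+(1-p)y\\
&=\frac1{p\theta}+\frac1\theta\sum_{\rm cycle}\Big(\xi+\frac{q-I}{p}\Big),
\end{align*}
where we used $\sum_{\rm cycle}I=1$.

The variable $\xi$ is $\mathcal H_X$-measurable, so it is orthogonal to $q-I$. The last sum therefore has mean zero and second moment $\sigma^2+V/(Pp^2)$. It follows that $\E(Y_l)=1/(p\theta)$ and
\begin{equation}\label{eq:Y2}
\E(Y_l^2)\le\frac{\ell}{p^2\theta^2}+\frac{\sigma^2}{\theta^2}+\frac1{p\theta}\sum_{j\ne i}\frac{p_j(1+\sigma_j)^2}{\theta_j}.
\end{equation}
Similarly $\E(Y_0^2)<\infty$, since the initial counter is bounded and the first delivery takes a geometric number of packets.

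\emph{Step 3: the area under the age curve.} Let $S_{(l)}$ be the service time of the $l$th delivered packet, and put
\[
Q_l=\tfrac12Y_l^2+Y_lS_{(l+1)} .
\]
The age $\Delta_i(t)$ is the measure of the set of $s\in[0,t]$ such that no update generated after $s$ has arrived by time $t$. A point $s\in[g_l,g_{l+1})$ is counted until time $g_{l+1}+S_{(l+1)}$. So if $g_{n+1}>\tau$, then $\int_0^\tau\Delta_i(t)\dd t\le\sum_{l=0}^nQ_l$.

The variable $S_{(l+1)}$ has mean $T_i$ and is independent of $Y_l$. Let $W$ denote the right side of \eqref{eq:credit}. Since $\ell/(2\theta)=1/c$, \eqref{eq:Y2} gives $\E(Q_l)\le W/(p\theta)$ for $l\ge1$. Also $\E(Q_0)<\infty$.

Fix $\delta>0$ and let $n=\lceil(1+4\delta)p\theta\tau\rceil$. Apply Chernoff bounds to the bounded variables $q$ and $I$, and to the lower tail of $X$. Outside an event whose probability is exponentially small in $\tau$, the following hold.
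\begin{itemize}
\item For each $j$, the first $\lfloor(1+\delta)p_j\tau/m_j\rfloor$ packets of stream $j$ last more than $p_j\tau$ in total, and leave its counter below $(1+2\delta)\tau$.
\item The first $\lfloor(1+3\delta)p\tau/m\rfloor$ packets of stream $i$ include at most $n$ deliveries, and take its counter above $(1+2\delta)\tau$.
\end{itemize}
Then all the packets in the first item precede the $(n+1)$th delivered packet of stream $i$, so $g_{n+1}>\tau$. On the exceptional event the area is at most $\tau^2/2$. Hence $\Delta_i\le(1+4\delta)W$, and $\delta$ is arbitrary.
\end{proof}

\begin{thm}\label{thm:main}
Consider a Poisson or at-will source in the model of Section~\ref{sec:model}, with $0<C_i<\infty$ for all $i$.
\begin{enumerate}
\item Every policy satisfies
\begin{equation}\label{eq:outer}
\sum_{i=1}^M\frac1{C_i\Delta_i}\le1 .
\end{equation}
\item For any $p_i>0$ with $\sum_ip_i=1$, there is a credit policy such that, for all $i$,
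\begin{equation}\label{eq:inner}
\Delta_i\le\frac1{p_iC_i}+\frac2{C_i}+11\sum_{j=1}^M\frac{p_j}{C_j}.
\end{equation}
\end{enumerate}
In particular, for identical streams and any positive $a_1,\dots,a_M$ with $\sum_i1/a_i\le C$, some policy has $\Delta_i\le a_i+13/C$ for all $i$.
\end{thm}

\begin{proof}
The first part is Lemma~\ref{lem:converse}.

For the second, fix $\delta\in(0,1)$ and choose for each $j$ a rule with $c\ge(1-\delta)C_j$. Apply Lemma~\ref{lem:cut} to it with
\[
K_j=\frac{2+\delta}{(1-\delta)C_j}+\rho .
\]
The resulting rule has $c_j\ge(1-\delta)C_j$. Using $\E(SI)\le m_j$ and $\rho\le m_j$, we get
\[
\max(T_j,\rho)\le\frac{m_j}{P_j}=\frac1{\theta_j}\le\frac2{(1-\delta)C_j}.
\]
Moreover,
\[
\sigma_j^2\le\frac{\theta_j^2\E(X^2)+\E(q^2)}{P_j}\le2K_j\theta_j+1 .
\]
Consequently
\[
\frac{(1+\sigma_j)^2}{2\theta_j}\le\frac12\Big(\sqrt{1/\theta_j}+\sqrt{1/\theta_j+2K_j}\Big)^2 .
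\]
As $\delta\to0$, the upper limits of $1/\theta_j$ and $K_j$ are at most $2/C_j$ and $4/C_j$. The upper limit of the right side is then at most $(6+2\sqrt5)/C_j$, which is less than $11/C_j$. For small $\delta$, Lemma~\ref{lem:credit} gives \eqref{eq:inner}.

For the last statement, choose shares with $p_i\ge1/(Ca_i)$.
\end{proof}

The theorem quantifies the conflict between priority and total age observed in \cite{nt}, now over all policies.

\begin{corollary}\label{cor:priority}
Let the streams be identical, with $0<C<\infty$.
\begin{enumerate}
\item For positive weights $w_i$, the infimum of $\sum_iw_i\Delta_i$ is at least $(\sum_i\sqrt{w_i})^2/C$, and exceeds this value by at most $13\sum_iw_i/C$. In particular, the infimum of the total age lies between $M^2/C$ and $(M^2+13M)/C$.
\item Let $M\ge2$ and $a>1/C$. A policy with $\Delta_1\le a$ has
\[
\frac1{M-1}\sum_{i\ge2}\Delta_i\ge\frac{M-1}{C-1/a}.
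\]
Some policy comes within $13/C$ of both $a$ and this bound.
\end{enumerate}
\end{corollary}

\begin{proof}
Both lower bounds follow from \eqref{eq:outer} and the Cauchy--Schwarz inequality. For the upper bounds use \eqref{eq:inner}. In the first part take $p_i$ proportional to $\sqrt{w_i}$. In the second take $p_1=1/(Ca)$ and equal shares for the other streams.
\end{proof}

We now evaluate $C$, starting with the queue of \cite{nt}. Suppose that each completed service is acknowledged at once, and that the acknowledgement is lost independently with probability $\eta$. The case $\eta=1$ is that of no feedback. Put
\[
v_\eta(f)=\frac{\eta f(1-f)}{1-(1-\eta)f},\qquad v_0\equiv0 .
\]

\begin{corollary}\label{cor:mg11}
Let a Poisson source with identical streams generate a packet at every opportunity, and let $P_\lambda>0$. Then, with $X$ exponential of rate $\lambda$,
\[
C=\frac{2\lambda P_\lambda^2}{P_\lambda+\E\big(v_\eta(F(X))\big)} .
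\]
With perfect acknowledgements $C=2\lambda P_\lambda$. Without feedback,
\begin{equation}\label{eq:blind}
C=\frac{2\lambda P_\lambda^2}{\E\big(e^{-\lambda\min(S,S')}\big)},
\end{equation}
where $S'$ is an independent copy of $S$. For every $\eta$, the credit policy achieves
\[
\Delta_i\le\frac1{p_iC}+\frac{2+1/e}{\lambda P_\lambda}.
\]
\end{corollary}

\begin{proof}
There is one rule, with $m=1/\lambda$ and $P=P_\lambda$. Write $f=F(X)$. If an acknowledgement arrives, then $q=1$. Given $X$, none arrives with probability $1-(1-\eta)f$, and then $q=\eta f/(1-(1-\eta)f)$. Hence $V=\E(v_\eta(f))$. For $\eta=1$,
\[
P+V=\E\big(1-(1-f)^2\big)=\Prob\big(\min(S,S')\le X\big),
\]
which gives \eqref{eq:blind}.

Next, $\Var(\theta X)=P^2$, $\Var(q)\le P-P^2$, and $\Cov(X,q)=\Cov(X,F(X))\ge0$. So $\Var(\theta X-q)\le P$, that is, $\sigma\le1$. Finally,
\[
T=\frac{\E(Se^{-\lambda S})}{P_\lambda}\le\frac1{e\lambda P_\lambda}.
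\]
The bound now follows from Lemma~\ref{lem:credit}.
\end{proof}

As an example, take exponential service with rate equal to $\lambda$ and no feedback. Random selection gives each of $M$ equal streams the age $2M/\lambda$, by \eqref{eq:nt}. Under round robin, a stream waits a geometric number of rounds with parameter $1/2$ between deliveries, and its age is $3M/(2\lambda)+O(1)$. By \eqref{eq:blind} the optimum is $4M/(3\lambda)+O(1)$. With perfect acknowledgements the optimum is $M/\lambda+O(1)$.

Some additive term is unavoidable. For $M=1$ and $\eta=0$ in Corollary~\ref{cor:mg11}, the age is $1/(\lambda P_\lambda)=2/C$, whereas \eqref{eq:outer} gives $1/C$.

We turn to at-will sources. For $F(x)>0$, define
\[
T(x)=\E(S\mid S\le x),\qquad b(x)=\frac{x\,(2-F(x))}{2F(x)} .
\]
All suprema and infima over $x$ below are taken over such values.

\begin{corollary}\label{cor:will}
Consider an at-will source with identical streams, all rules allowed, and $\Prob(S<\infty)>0$. Without feedback and with perfect acknowledgements, the age capacities are respectively
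\[
C_{\rm no}=\sup_x\frac1{b(x)},\qquad C_{\rm ack}=\sup_x\frac{2F(x)}{\E(\min(S,x))}.
\]
They satisfy
\begin{equation}\label{eq:ratios}
C_{\rm ack}\le\frac{C_{\rm no}}{2\ln2-1},\qquad C_{\rm ack}\le2e\sup_\lambda\lambda P_\lambda ,
\end{equation}
and both constants are sharp.
\end{corollary}

\begin{proof}
Without feedback a rule is a constant $x$. Then $q=F(x)$ and $c=1/b(x)$.

With perfect acknowledgements $V=0$. The source learns nothing else before the acknowledgement, so a rule has a deadline $x\le\infty$ at which it preempts an unfinished packet. Its mean duration is at least $\E(\min(S,x))$, with equality if it never idles. The case $x=\infty$ is a limit of finite deadlines. This gives $C_{\rm ack}$.

For the first inequality we may assume $C_{\rm no}<\infty$. Let $y(z)=2z/(2-z)$. The formula for $C_{\rm no}$ gives $x\ge y(F(x))/C_{\rm no}$ for all $x$. So the $z$-quantile of $S$ is at least $y(z)/C_{\rm no}$. With $f=F(x)$,
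\[
C_{\rm no}\,\E(\min(S,x))\ge\Gamma(f):=\int_0^1y(\min(z,f))\dd z .
\]
The derivative $\Gamma'(f)=4(1-f)/(2-f)^2$ is decreasing, and $\Gamma(0)=0$. Hence $\Gamma(f)\ge f\,\Gamma(1)=f(4\ln2-2)$, which proves the inequality. Equality holds for $F(x)=2x/(2+x)$ on $[0,2]$, where $C_{\rm no}=1$ and $\E(S)=4\ln2-2$.

For the second inequality, Jensen's inequality gives $P_\lambda\ge F(x)e^{-\lambda T(x)}$. Taking $\lambda=1/T(x)$, we get
\[
\lambda P_\lambda\ge\frac{F(x)}{e\,T(x)}\ge\frac{F(x)}{e\,\E(\min(S,x))}.
\]
Equality holds in \eqref{eq:ratios} for deterministic service.
\end{proof}

The expression $F(x)/\E(\min(S,x))$ is the completion rate under restarts with a fixed cutoff, as in \cite{lsz}. By \eqref{eq:nt} and \eqref{eq:ratios}, the scheme of \cite{nt} with a suitable $\lambda$ comes within any factor greater than $2e$ of the ages of any policy with acknowledgements, provided $C_{\rm ack}<\infty$.

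The slotted erasure channel is the case in which $S=1$ with probability $P$ and $S=\infty$ otherwise. With lossy acknowledgements the source learns nothing before or after time $1$, so the best rule is $X=1$. Hence $C=2P^2/(P+v_\eta(P))$.

Our last result returns to the fair strategy of \cite{nt} and to the total age $\Delta_{tot}=\sum_i\Delta_i$. For an at-will source without feedback, the converse can be made almost exact for every $M$.

\begin{thm}\label{thm:rr}
Consider an at-will source with identical streams, all rules allowed, no feedback, and $\Prob(S<\infty)>0$. Serving the streams in turn, with one packet every $x$ time units, gives each stream the age $T(x)+Mb(x)$. Let $A=\inf_x\{T(x)+Mb(x)\}$. Then every policy satisfies
\[
\Delta_{tot}\ge\Big(1-\frac1{4(M+1)^2}\Big)MA .
\]
\end{thm}

\begin{proof}
Under the periodic schedule the times $Y_l$, $l\ge1$, are i.i.d. Each is $Mx$ times a geometric variable with parameter $F(x)$. The areas $Q_l$ and the renewal reward theorem give
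\[
\Delta_i=T(x)+\frac{\E(Y^2)}{2\E(Y)}=T(x)+Mb(x).
\]

For the lower bound we may assume $A>0$. Condition on the private randomness and cut the rules at $\tau$. The streams $i_k$ and the durations $x_k$ are then deterministic, with $\sum_kx_k=\tau$ and $q_k=F(x_k)$. Packets with $q_k=0$ contribute nothing to the sums below, and we omit them.

A delivered packet $k$ of stream $i$ makes $\Delta_i$ exceed $\tilde\Delta_i$ by $\tilde\Delta_i(t_k^-)$ during its service time. At other times the two processes agree. Therefore
\[
\E\int_0^\tau\Delta_i(t)\dd t=\int_0^\tau r_i(t)\dd t+\sum_{k:\,i_k=i}q_kr_kT(x_k).
\]
Combine this with \eqref{eq:key}. The term of packet $k$ becomes
\[
\big(L-T(x_k)\big)q_kr_k-\tfrac12q_k(2-q_k)r_k^2 .
\]
Maximizing over $r_k\ge0$ bounds it by $x_k\,\nu(L)$, where
\[
\nu(L)=\sup_x\frac{\big((L-T(x))^+\big)^2}{4b(x)} .
\]
Sum over the streams, average over the private randomness, divide by $\tau$ and let $\tau\to\infty$. This gives
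\begin{equation}\label{eq:dual}
\Delta_{tot}\ge ML-\nu(L).
\end{equation}

Put $\gamma=\sqrt{M/(M+2)}$, $L=(1+\gamma)A$ and $T^*=(1-\gamma^2)A$. Fix $x$ and write $T=T(x)$ and $b=b(x)$. The definition of $A$ gives $Mb\ge A-T$. Also $T\le x\le2b$. We claim that
\begin{equation}\label{eq:chord}
\big((L-T)^+\big)^2\le(1+\gamma)^2A\cdot Mb .
\end{equation}
The convex function $z\mapsto(L-z)^2-(1+\gamma)^2A(A-z)$ vanishes at $0$ and at $T^*$. So it is nonpositive between them, and \eqref{eq:chord} holds for $T\le T^*$. For $T\ge T^*$, the left side of \eqref{eq:chord} is at most $(L-T^*)^2=(1+\gamma)^2\gamma^2A^2$. In that case $Mb\ge MT^*/2=\gamma^2A$, so \eqref{eq:chord} holds again.

Thus $\nu(L)\le(1+\gamma)^2MA/4$, and \eqref{eq:dual} becomes
\[
\Delta_{tot}\ge\Big(1-\frac{(1-\gamma)^2}{4}\Big)MA .
\]
Since $(M+1)^2\ge M(M+2)$, we have $\gamma\ge M/(M+1)$. Hence $1-\gamma\le1/(M+1)$, which completes the proof.
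\end{proof}

\section{Conclusion}

We described the ages that a source can achieve by sharing a bufferless preemptive server among uncoded streams. For identical streams with $0<C<\infty$, the region is $\sum_i1/\Delta_i\le C$ up to $13/C$ per stream. The service law, the preemption rule and the feedback enter only through the single-packet quantity \eqref{eq:Cintro}. Without feedback, round robin is nearly optimal for the total age when the source controls its timing. With Poisson timing it can lose a constant factor, which a source recovers by crediting each packet with its posterior probability of delivery.

We did not optimize the constant $13$. Our achievability result needs a source that selects its streams; when the streams arrive as independent Poisson processes, only the converse applies. Reports that arrive after the next generation are outside the model. So is coding across streams, which is known to help on erasure channels \cite{sm}.

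\end{document}
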